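# BOUNDED BUT NOT CONVERGENT: EXACT LINEAR DECENTRALIZED METHODS ARE UNIVERSAL OVER DIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** ExtraPush was originally analyzed under the assumption that its iterates stay bounded. We study what bounded iterates can do, for a class of exact, linear, time-invariant methods that contains ExtraPush, exact diffusion, Push-DIGing and Push–Pull.

For each such method, each sufficiently small step size, and classes of strongly convex functions with condition number arbitrarily close to one, we construct a regular directed network with uniform weights that has two properties. The method converges linearly on every quadratic problem in the class, in every dimension. On non-quadratic problems in the same class, it can reproduce exactly any bi-Lipschitz dynamical system on a compact set, with bounded iterates. Hence there are attracting cycles and chaotic runs. When the parameters are rational, convergence from a given rational starting point is undecidable for one fixed semialgebraic problem.

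These networks depend on the step size. For ExtraPush on a fixed network, we prove that boundedness implies convergence for all smooth convex problems and all small step sizes if and only if no eigenvalue of the mixing matrix lies on an explicit curve.

## 1. Introduction

Suppose that $n$ agents, joined by a strongly connected directed network, wish to solve
$$
\operatorname*{minimize}_{x\in\mathbf R^p}\ f(x)=\sum_{i=1}^n f_i(x), \tag{1.1}
$$
where agent $i$ alone has access to the smooth convex function $f_i$.

For undirected networks, EXTRA [2] solves (1.1) with a fixed step size. If the mixing matrix is symmetric and positive semidefinite and the gradients are $L$-Lipschitz, any step size below $1/L$ works, whatever the network.

Zeng and Yin [1] and Xi and Khan [3] carried this iteration over to directed networks, under the names ExtraPush and DEXTRA. Theorem 2 of [1] asserts that all limit points of a bounded ExtraPush run are optimal, and unconditional convergence is left open there. Yuan et al. [7] later gave a five-agent example on which the EXTRA recursion diverges for every step size. The gradient-tracking methods [4, 5, 6] converge linearly on strongly convex problems once the step size is below a threshold that depends on the network.

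These results suggest that the only obstacle on a directed network is a linear instability, which would show up on quadratic problems or as an unbounded run. We prove that this is false for every method in a broad class (Definition 1) and every sufficiently small step size. On a suitable network, the method converges on all quadratics with curvature in $[1-\delta,1+\delta]$. Yet other objectives with the same curvature bounds make it carry out an arbitrary computation with bounded iterates (Theorem 2).

In particular, no algorithm can decide in general whether a bounded run converges. Also, no network-independent restriction to small step sizes makes Theorem 2 of [1] valid. We determine exactly when a network-dependent restriction does (Theorem 1).

Stability of all linearizations need not imply nonlinear stability. In control theory this is the failure of Kalman's conjecture; see, e.g., [10]. The closest results in optimization are the cycles of the heavy-ball method found by Lessard, Recht and Packard [11] and by Goujaud, Taylor and Dieuleveut [12]. We take from [12] the idea of placing iterates at roots of unity and interpolating an objective through them. Computational universality is known for piecewise affine maps [13, 14] and for motion in potential wells [15]. Our description of methods by transfer functions follows [8, 9].

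Two further ingredients are needed here. The first is a network in which a change of curvature at one group of agents alters, to first order, the frequency of an oscillation but not its damping. The second is an exact encoding of an arbitrary orbit in wave packets carried by that oscillation.

Section 2 gives the setting and Section 3 defines the methods. Section 4 treats ExtraPush on a fixed network. Section 5 proves the universality theorem, Section 6 derives its consequences, and Section 7 concludes.

**Notation.** We write $\mathbf 1$ for the all-ones vector and $J$ for the orthogonal projection onto its span. Norms are Euclidean for vectors and arrays of iterates, and are operator norms for linear maps. Complex spaces carry the real inner product $\langle x,y\rangle=\operatorname{Re}x^*y$. A polynomial is *stable* if its roots lie in $|z|<1$. The forward shift on sequences is $U$. For a rational function $T(z)=\sum_{s\ge1}T_sz^{-s}$ and a sequence $e$ that vanishes at negative times, $(Te)^t=\sum_{s\ge1}T_se^{t-s}$.

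## 2. Problem Setting

### 2.1. Network

A *mixing matrix* $A$ is column stochastic, with $A_{ij}>0$ exactly when $i=j$ or $j$ sends to $i$. We assume strong connectivity. Then $A^t\to\pi\mathbf 1^T$ geometrically, where $\pi$ is a positive probability vector.

We call a network *uniform one-way* if:

- every agent has $d$ in-neighbors and $d$ out-neighbors, counting itself;
- all nonzero weights equal $1/d$;
- no two distinct agents send to each other.

These are the out-degree weights recommended in [1]. Here they make $A$ doubly stochastic.

### 2.2. Matrix notation and objectives

The rows of $\mathbf x^t\in\mathbf R^{n\times p}$ are the local iterates $x_i^t$. The rows of $\mathbf g^t$ are the gradients $\nabla f_i(x_i^t)$. An array is *consensual* if its rows are equal.

For $0<\delta<1$, let $\mathcal F_\delta$ be the class of $(1-\delta)$-strongly convex functions with $(1+\delta)$-Lipschitz gradient.

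## 3. The Algorithms

### 3.1. Review of ExtraPush

Let $\bar A=(I+A)/2$, $\mathbf u^0=\mathbf x^0$ and $\mathbf u^1=A\mathbf u^0-\alpha\mathbf g^0$. ExtraPush is the iteration
$$
\mathbf u^{t+2}=(I+A)\mathbf u^{t+1}-\bar A\mathbf u^t-\alpha(\mathbf g^{t+1}-\mathbf g^t),\qquad
\mathbf x^t=\operatorname{diag}(A^t\mathbf 1)^{-1}\mathbf u^t. \tag{3.1}
$$
When $A$ is doubly stochastic, the normalization is trivial. The same is true of the other push-sum methods below.

### 3.2. Exact linear methods

Let $a(z,\lambda)$ and $b(z,\lambda)$ be real polynomials, with $a$ monic of degree $m$ in $z$ and $\deg_zb<m$. For doubly stochastic $A$, the *run from* $c\in\mathbf R^p$ is $\mathbf x^t=\mathbf 1c^T+\tilde{\mathbf x}^t$, where
$$
a(U,A)\tilde{\mathbf x}=-\alpha\,b(U,A)\mathbf g,\qquad \tilde{\mathbf x}^t=\mathbf g^t=0\quad(t<0). \tag{3.2}
$$
Thus all agents start at $c$. Put $\chi=a+\alpha b$, and call $\lambda\in\mathbf C$ *good* if $\chi(\cdot,\lambda)$ is stable.

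**Definition 1.** The pair $(a,b)$ is an *exact linear method* if:

- **(M1)** $a$ and $b$ have no common factor, and $b(1,\lambda)\equiv0$.
- **(M2)** $a(z,1)=(z-1)^2a_1(z)$ and $b(z,1)=(z-1)b_1(z)$, where $a_1$ is stable and $b_1(1)>0$.
- **(M3)** For all sufficiently small $\alpha>0$, every $\lambda\in[0,1)$ is good.

Condition (M1) removes the bias caused by unequal local gradients. Condition (M2) makes the average iterate follow a gradient method. Condition (M3) asks that small steps work for quadratics of unit curvature on all symmetric positive semidefinite mixing matrices.

| Method | $a(z,\lambda)$ | $b(z,\lambda)$ |
|---|---|---|
| ExtraPush, Normalized ExtraPush [1] | $z^2-(1+\lambda)z+\frac{1+\lambda}2$ | $z-1$ |
| Exact diffusion [7] | $z^2-(1+\lambda)z+\frac{1+\lambda}2$ | $\frac{1+\lambda}2(z-1)$ |
| DIGing [4], ADD-OPT [5] | $(z-\lambda)^2$ | $z-1$ |
| Push-DIGing [4], Push–Pull with both matrices $A$ [6] | $(z-\lambda)^2$ | $\lambda(z-1)$ |

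In each row, (M1) and (M2) are immediate. For $\alpha<1/2$ and $\lambda\in[0,1)$ we have $\chi(\pm1,\lambda)>0$ and $\chi(0,\lambda)<1$, which gives (M3).

### 3.3. Transfer matrices

Let $A$ be doubly stochastic and put $\Gamma=I-J+J/(z-1)$. By (M2), $\hat a=\Gamma a(z,A)$ and $\hat b=\Gamma b(z,A)$ are polynomial matrices. Let $H$ act on row $i$ by a symmetric positive definite matrix $H_i$, and define
$$
T_H(z)=-\alpha(\hat a+\alpha\hat bH)^{-1}\hat b.
$$
We call $(A,H)$ *stable* if $\det(\hat a+\alpha\hat bH)$ is stable.

**Property 1.** *If $\mathbf g^t=H\mathbf x^t+\mathbf e^t$ for $t\ge0$, then $\tilde{\mathbf x}=T_H(H\mathbf 1c^T+\mathbf e)$, with the input starting at time $0$. If $(A,H)$ is stable, then:*

1. *bounded $\mathbf e$ gives bounded $\mathbf x$;*
2. *constant $\mathbf e$ gives linear convergence to the minimizer of the corresponding quadratic problem;*
3. *$\mathbf e^t\to0$ gives $\mathbf x^t\to0$.*

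*Proof.* The formula follows from (3.2), since $\Gamma$ cancels. Stability makes the coefficients of $T_H$ decay geometrically. This gives 1 and the linear convergence in 2.

The limit in 2 satisfies $\hat a(1)\tilde{\mathbf x}^\infty+\alpha b_1(1)J\mathbf g^\infty=0$. Since $J\hat a(1)=0$, both terms vanish. The operator $\hat a(1)+\alpha b_1(1)JH$ is invertible and its second term has rank $p$. So the kernel of $\hat a(1)$ has dimension at most $p$, and it consists exactly of the consensual arrays. The limit is therefore consensual and its gradients sum to zero.

Statement 3 follows from 2 by linearity. ∎

## 4. Bounded Runs of ExtraPush on a Fixed Network

The proof of Theorem 2 in [1] passes to the limit along a subsequence in a relation between consecutive iterates. This requires their difference to tend to zero, which boundedness does not ensure. The correct statement involves the curve
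$$
\mathcal C=\Big\{1+\frac{(z-1)^2}{z-1/2}:\ |z|=1,\ z\ne1\Big\}.
$$
It consists of the $\lambda\neq1$ for which the ExtraPush polynomial $a(\cdot,\lambda)$ has a root on the unit circle.

**Theorem 1.** *Let $A$ be a column-stochastic mixing matrix.*

1. *Suppose no eigenvalue of $A$ lies on $\mathcal C$. Then there is $c_A>0$ with the following property. If the $f_i$ are convex with $L$-Lipschitz gradients and $0<\alpha\le c_A/L$, then every bounded sequence (3.1) converges to a consensual minimizer. Moreover, $\bar x^t=\frac1n\sum_iu_i^t$ satisfies $\sum_t(f(\bar x^t)-\min f)<\infty$.*
2. *Suppose an eigenvalue lies on $\mathcal C$. Then, for every $\alpha>0$, there are a smooth convex problem and an $\mathbf x^0$ for which (3.1) is bounded and has no consensual limit point.*

By convexity, the running averages of $\bar x^t$ in part 1 have objective error $O(1/t)$.

*Proof.* **Part 1.** Below, $C$ and $\rho\in(0,1)$ depend only on $A$, while $C_0$ may depend on the run. Put
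$$
d_t=\|\mathbf x^t-\mathbf 1(\bar x^t)^T\|,\qquad v_t=\|\bar x^{t+1}-\bar x^t\|.
$$

The bounded sequence $(I-\pi\mathbf 1^T)\mathbf u^t$ satisfies a linear recursion driven by $\alpha(\mathbf g^{t+1}-\mathbf g^t)$. On the range of $I-\pi\mathbf 1^T$, the companion matrix of this recursion has no eigenvalue on the unit circle. Solve for the stable component forward in time, and for the unstable component backward in time. Since $A^t\mathbf 1\to n\pi$ geometrically, we get
$$
d_t\le C_0\rho^t+C\alpha\sum_{s\ge0}\rho^{|t-s|}\|\mathbf g^{s+1}-\mathbf g^s\|.
$$
Also, $\|\mathbf g^{s+1}-\mathbf g^s\|\le L(d_s+d_{s+1}+\sqrt n\,v_s)$.

For $\theta\in[\sqrt\rho,1)$, let $\|d\|_\theta^2=\sum_t\theta^{2t}d_t^2$, which is finite. Young's inequality gives $\|d\|_\theta\le C_0+C\alpha L(\|d\|_\theta+\|v\|_\theta)$. For small $\alpha L$ it follows that, uniformly in $\theta$,
$$
\|d\|_\theta\le C_0+C\alpha L\|v\|_\theta. \tag{4.1}
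$$

Summing the rows of (3.1) gives $\bar x^{t+1}=\bar x^t-\frac\alpha n\sum_i\nabla f_i(x_i^t)$. As in [20], use the tangent plane of $f_i$ at $x_i^t$ to bound $f_i(x)$ from below and $f_i(\bar x^{t+1})$ from above. For every $x$ this yields
$$
f(\bar x^{t+1})-f(x)\le\frac n{2\alpha}\big(\|\bar x^t-x\|^2-\|\bar x^{t+1}-x\|^2-v_t^2\big)+L(d_t^2+nv_t^2). \tag{4.2}
$$

Take $x=\bar x^t$, multiply by $\theta^{2t}$ and sum. Since $f(\bar x^t)$ is bounded, we obtain $\|v\|_\theta^2\le C_0+C\alpha L\|d\|_\theta^2$. Combine this with (4.1) and let $\theta\to1$. For small $\alpha L$, both $d$ and $v$ are square summable.

Hence $\nabla f(\bar x^t)\to0$, and any limit point $x^*$ of $\bar x^t$ is a minimizer. Now (4.2) with $x=x^*$ shows that the objective errors are summable and that $\|\bar x^t-x^*\|$ converges. Its limit must be zero.

**Part 2.** Take $f_i\equiv0$ on $\mathbf R^2=\mathbf C$, and let $\mathbf x^0$ be an eigenvector for $\lambda\in\mathcal C$. Let $\zeta,\zeta'$ be the roots of $a(\cdot,\lambda)$, with $|\zeta|=1$ and $\zeta\ne1$. From $(\zeta-\frac12)(\zeta'-\frac12)=\frac14$ we get $|\zeta'|<1$. Therefore
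$$
\mathbf u^t=\frac{\zeta-1}{\zeta-\zeta'}\,\zeta^t\mathbf x^0+o(1).
$$
Since $\mathbf x^0$ is not a multiple of $\pi$, no limit point of $\mathbf x^t$ is consensual. ∎

The counterexample in part 2 is linear and degenerate. The next section shows that much more can happen when the step size is chosen before the network.

## 5. Universality of Exact Linear Methods

Call $F:K\to\mathbf R^k$ *admissible* if $K\subset\mathbf R^k$ is bounded, $F$ is bi-Lipschitz, and
$$
\tfrac13\|\xi\|\le\|F(\xi)\|\le3\|\xi\|\qquad(\xi\in K).
$$
An *input* is a point $\xi\in K$ whose first coordinate is $1$ and whose forward orbit stays in $K$.

**Theorem 2.** *Fix an exact linear method and any sufficiently small $\alpha>0$. For every sufficiently small $\delta>0$, there are a uniform one-way network and an agent $o$ with the following properties.*

**(i)** *For every $p$ and all quadratic $f_1,\dots,f_n\in\mathcal F_\delta$ on $\mathbf R^p$, every run converges linearly to the minimizer.*

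**(ii)** *For every admissible $F:K\to\mathbf R^k$, there are $f_1,\dots,f_n\in\mathcal F_\delta$ on $\mathbf R^{13k}$, quadratic outside a ball and each minimized at $0$, for which every run is bounded. There are also integers $t_0,M\ge1$ and linear maps $\mathcal I,\mathcal O$ such that, for every input $\xi$, the run from $\mathcal I\xi$ satisfies*
$$
\mathcal O\,x_o^{t_0+jM}=F^j(\xi),\qquad j=0,1,2,\dots \tag{5.1}
$$
*If $F^j(\xi)\to0$, this run converges to the minimizer. If $\inf_j\|F^j(\xi)\|>0$, it does not converge, and $\inf_{t\ge t_0}\|x_o^t\|>0$.*

**(iii)** *Suppose that $\alpha$, $\delta$ and the coefficients of the method are rational, and that the graph of $F$ is semialgebraic over $\mathbf Q$. Then the $f_i$ can be chosen semialgebraic with algebraic coefficients, and $\mathcal I$ rational.*

One network serves all maps $F$, and one optimization problem serves all inputs of $F$. The network does depend on $\alpha$ and $\delta$, and it is large. The theorem is therefore consistent with Theorem 1 and with the network-dependent step-size bounds of [4, 5, 6].

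The proof uses five lemmas. The first three construct the network, and the last two construct the objective.

### 5.1. Construction of the network

**Lemma 1.** *For every sufficiently small $\alpha>0$ there is $r\in(0,\frac12)$ such that:*

1. *$(z-1)a_1+\alpha b_1$ is stable. It has a unique root of largest modulus, which is simple, lies in $(0,1)$, and is not a root of $a_1$.*
2. *If $|\lambda-1|\le2r$, then $\chi(\cdot,\lambda)$ has at most one root in $|z|\ge1$, counting multiplicity.*
3. *Some $\lambda_*$ in the disc $D_r=\{|\lambda-(1-r)|<r\}$ is not good.*

*Proof.* Since $a_1$ is monic and stable, $\kappa=b_1(1)/a_1(1)$ is positive. One root of $(z-1)a_1+\alpha b_1$ equals $1-\kappa\alpha+O(\alpha^2)$, and the others tend to the roots of $a_1$. This proves 1. For the rest, put $a_\lambda=\partial_\lambda a(1,1)$.

*Case $a_\lambda=0$.* Fix $\alpha$. By 1, statement 2 holds for small $r$. The simple root $z(\lambda)$ with $z(1)=1$ has $z'(1)=0$ by (M1), and it is nonconstant by (M3). Thus
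$$
z(\lambda)=1+c(1-\lambda)^q+\cdots,\qquad c\ne0,\quad q\ge2.
$$
Choose $|\psi|<\pi/2$ with $\operatorname{Re}(ce^{\mathrm iq\psi})>0$. For small $\epsilon>0$, the point $\lambda_*=1-\epsilon e^{\mathrm i\psi}$ lies in $D_r$ and has $|z(\lambda_*)|>1$.

*Case $a_\lambda\ne0$.* As $\alpha\to0$,
$$
\alpha^{-2}\chi(1+\alpha S,\,1-\alpha^2W)\to a_1(1)S^2+b_1(1)S-a_\lambda W
$$
locally uniformly. The limit has a zero $(S_*,W_*)$ with both real parts positive: take $S_*$ large along a ray on which $\operatorname{Re}S>0$ and $\operatorname{Re}(S^2/a_\lambda)>0$.

Choose $C$ with $|W_*-C|<C$, and set $r=C\alpha^2$ and $\lambda_*=1-\alpha^2W_*$. Hurwitz's theorem gives a root $1+\alpha(S_*+o(1))$, which proves 3.

Uniformly for $|W|\le2C$, the two roots near $1$ are $1+\alpha S_1$ and $1+\alpha S_2$, with $S_1,S_2$ bounded and $S_1+S_2=-\kappa+o(1)$. At least one of them lies in the open unit disc. The remaining roots are close to those of $a_1$. This proves 2. ∎

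From now on, $\alpha$ is fixed so that Lemma 1 and (M3) apply.

**Lemma 2.** *There are an odd integer $n_0$, an $n_0$-th root of unity $w\ne1$, a nonreal $\lambda_1$, and positive circulant stochastic matrices $P(\lambda)$ of order $n_0$, depending smoothly on $\lambda$ near $\lambda_1$, such that:*

1. *$P(\lambda)$ has eigenvalue $\lambda$ on the vector $(w^j)_j$. Apart from one copy each of $1,\lambda,\bar\lambda$, its eigenvalues are good.*
2. *$\chi(\cdot,\lambda_1)$ has a simple root $\zeta$ that is a root of unity of odd order $N\ge3$. Its other roots lie in $|z|<1$.*
3. *$b(\zeta,\lambda_1)\ne0$ and $\partial_\lambda\chi(\zeta,\lambda_1)\ne0$.*

*Proof.* Real circulants of odd order $n_0$ with unit row sums are parametrized by $(n_0-1)/2$ independent complex eigenvalues. Those of the form $(1-r)I+rS$, with $S$ positive and stochastic, form an open convex set. Their nontrivial eigenvalues lie in $D_r$.

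For $S=J$, these eigenvalues equal $1-r$ and are good. For large $n_0$, another member of the set has eigenvalue $\lambda_*$, because any point of the open unit disc is then a positive convex combination of the $n_0$-th roots of unity.

On the segment between these two matrices, take the first one with a nontrivial eigenvalue $\lambda_0$ that is not good. Move the other independent eigenvalues slightly back along the segment, so that they are good. Letting the remaining eigenvalue vary near $\lambda_0$ defines $P(\lambda)$.

By Lemma 1, $\chi(\cdot,\lambda_0)$ has one simple root on the unit circle and all its other roots inside. That root extends to a holomorphic function $z(\lambda)$. If it were constant, it would be a root of $\chi(\cdot,0)$, contrary to (M3). So its image contains an arc of the unit circle, and hence infinitely many roots of unity of odd order.

On a small disc about $\lambda_0$, the derivative $z'$ has finitely many zeros. By (M1) and Bézout's theorem, $a$ and $b$ have finitely many common zeros. Choose $\zeta=z(\lambda_1)$ avoiding both exceptional sets. Finally, $\lambda_1$ is nonreal, since otherwise $\bar\zeta$ would be a second root on the circle. ∎

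**Lemma 3.** *There are integers $t_0\ge\ell\ge1$ and constants $\sigma,C_1>0$ with the following property. For every sufficiently small $\delta$, there are a uniform one-way network $A$, a nonempty set $O$ of agents, and numbers $h_i\in\{1-\delta,1,1+\delta\}$, equal to $1$ on $O$, such that:*

**(a)** *$(A,H)$ is stable whenever all $H_i$ have spectrum in $[1-\delta,1+\delta]$, in any dimension.*

**(b)** *Let $f_i(x)=\frac{h_i}2\|x\|^2$ for $i\notin O$, and $f_i(x)=\frac12\|x\|^2+\varphi(x)$ for $i\in O$. In the run from $c$, the agents in $O$ share an iterate $x_o^t$, and*
$$
x_o^t=\omega_tc+(Te)^t,\qquad e^t=\nabla\varphi(x_o^t). \tag{5.2}
$$
*Here $\omega_t\to0$ is a real sequence, and $T$ is a real, strictly proper rational function whose denominator has degree less than $\ell$. Neither depends on $\varphi$ or $c$.*

**(c)** *$Q=1/T$ is holomorphic at $\zeta$, and $|Q(\zeta)|+|\operatorname{Re}(\zeta Q'(\zeta))|\le C_1\delta^{3/2}$.*

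**(d)** *$|\omega_t-\omega_{t'}|\ge\sigma$ whenever $t_0-\ell\le t<t_0$ and $t'\ne t$.*

*If $\alpha$, $\delta$ and the method are rational, so are $\omega_t$ and the coefficients of $T$.*

*Proof.* Constants in $O(\cdot)$ are independent of $\delta$ and $p$.

**Step 1: an adjustable phase.** For $\vartheta\in\mathbf R$ and a large fixed integer $q$, define circulants
$$
P^{(1)}_{ij}=\frac{1+\frac12\operatorname{Re}(e^{\mathrm i\vartheta}w^{i-j})}{n_0},\qquad
P^{(2)}=\dots=P^{(q)}=\frac{qP(\lambda)-P^{(1)}}{q-1}.
$$
They are positive and stochastic, and their mean is $P(\lambda)$. Let $\lambda^{(l)}$ be the eigenvalue of $P^{(l)}$ on $(w^j)_j$. Then $\lambda^{(1)}=e^{\mathrm i\vartheta}/4$.

Define a positive doubly stochastic matrix of order $n_1=n_0q$ by
$$
B_{(i,l),(j,l')}=P^{(l)}_{ij}/q.
$$
It is the product of the block column $(P^{(l)})_l$ and the block row $(I,\dots,I)/q$. The reverse product is $P(\lambda)$. So the spectrum of $B$ is that of $P(\lambda)$ together with zeros, and zero is good.

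For the eigenvalue $\lambda$, a right eigenvector is $(\lambda^{(l)}w^i)$ and a left eigenvector is $(w^{-i})$. At the index $o=(0,1)$, the spectral projector $\Pi$ therefore has diagonal entry
$$
\Pi_{oo}=\frac{e^{\mathrm i\vartheta}}{4n_1\lambda}. \tag{5.3}
$$

**Step 2: tuning.** Consider $B$ with scalar curvatures $H=\operatorname{diag}(h)$. At $\lambda=\lambda_1$ and $h=\mathbf 1$, the only roots of $\det(\hat a+\alpha\hat bH)$ in $|z|\ge1$ are the simple roots $\zeta$ and $\bar\zeta$. This determinant is monic of degree $n_1m-1$. Hence, for all nearby doubly stochastic $B$ and all nearby $h$,
$$
T_H(z)=\frac R{z-z_0}+\frac{\bar R}{z-\bar z_0}+T_{\rm st}(z). \tag{5.4}
$$
Here $z_0$ is near $\zeta$, the residue $R$ has rank at most one, and all terms depend smoothly on the parameters. The other roots of the determinant, and so the poles of $T_{\rm st}$, stay in a fixed disc of radius less than one.

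At $\lambda=\lambda_1$ and $h=\mathbf 1$,
$$
R=-\frac{\alpha\,b(\zeta,\lambda_1)}{\partial_z\chi(\zeta,\lambda_1)}\,\Pi\ne0.
$$
Put $\beta_i=R_{ii}/z_0$. By (5.3), we can choose $\vartheta$ so that $\beta_o$ is nonzero and purely imaginary. Call these parameters the *base point*, and write $\beta_i^0$ for the values there.

At the base point, $\partial_\lambda z_0\ne0$, $\partial_\vartheta z_0=0$ and $\partial_\vartheta\operatorname{Re}\beta_o\ne0$. Thus $(\lambda,\vartheta)\mapsto(z_0,\operatorname{Re}\beta_o)$ has invertible real Jacobian. Set
$$
h_i=1+\delta\operatorname{sign}(\operatorname{Re}\beta_i^0),\qquad\gamma=\delta^{3/2},
$$
so that $h_o=1$. The implicit function theorem gives $(\lambda,\vartheta)$ within $O(\delta)$ of the base point with $z_0=(1-\gamma)\zeta$ and $\operatorname{Re}\beta_o=0$.

Replace $B$ by a sufficiently close positive, rational, doubly stochastic matrix. Then
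$$
|z_0-(1-\gamma)\zeta|\le\gamma/2,\qquad|\operatorname{Re}\beta_o|\le\gamma,\qquad\beta_i=\beta_i^0+O(\delta). \tag{5.5}
$$
In particular, $(B,\operatorname{diag}(h))$ is stable.

Let $T=(T_H)_{oo}$ and $\ell=n_1m$. By (5.4),
$$
Q(z)=\frac{z-z_0}{R_{oo}+(z-z_0)G(z)},
$$
where $G$ is holomorphic and uniformly bounded in a fixed neighborhood of $\zeta$. Hence $Q(\zeta)=O(\gamma)$ and $\zeta Q'(\zeta)=1/\beta_o+O(\gamma)$. With (5.5), this proves (c).

**Step 3: the free response.** Property 1 gives (5.2) for the matrix $B$, where $\omega_t-1$ is the response of coordinate $o$ to the constant input $h$. It also gives $\omega_t\to0$.

The first term of (5.4) contributes $Rh(1-z_0^t)/(1-z_0)$ to this response. Since $R\mathbf 1=0$ at the base point, this contribution is $O(\delta)$ uniformly in $t$. The coefficients of $T_{\rm st}$ vary continuously in $\ell^1$. So, as $\delta\to0$, the sequence $\omega_t$ converges uniformly to its base value $\omega_t^0$, which satisfies
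$$
\sum_{t\ge0}\omega_t^0z^{-t}=\frac{za_1(z)}{(z-1)a_1(z)+\alpha b_1(z)}.
$$

By Lemma 1, $|\omega_t^0|$ is eventually positive and strictly decreasing to zero. Choose a sufficiently late window of $\ell$ consecutive times. Each value in the window is then at distance at least some $2\sigma>0$ from all other terms of the sequence. This gives (d) for small $\delta$.

**Step 4: uniform weights.** Take a large $d$ such that every $dB_{ij}$ is an integer. Replace each index $i$ by a group of agents $\{i\}\times\mathbf Z_{d^3}$.

Choose lists $S_{ij}$ of $dB_{ij}$ elements of $\mathbf Z_{d^3}$. One entry of each $S_{ii}$ is $0$, and all other entries are independent and uniform. Let $(j,l)$ send to $(i,l+s)$ for each $s\in S_{ij}$. With probability $1-O(1/d)$, no list has a repeated entry and no two distinct agents send to each other. All degrees then equal $d$.

Give every link weight $1/d$, and call the resulting matrix $A$. The Fourier transform on $\mathbf Z_{d^3}$ splits $A$ into blocks. The block at frequency zero is $B$. At frequency $\nu\ne0$, the entries are
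$$
\frac1d\sum_{s\in S_{ij}}e^{-2\pi\mathrm i\nu s/d^3}.
$$
By Hoeffding's inequality and a union bound, all these entries have modulus at most $\delta/n_1$, with probability tending to one as $d\to\infty$.

Fix a choice with all these properties. Then $A$ acts as $B$ on arrays that are constant on groups, and has norm at most $\delta$ on their orthogonal complement. It is doubly stochastic and its eigenvalue $1$ is simple, so the network is strongly connected.

Give each agent the curvature of its group, and let $O$ be group $o$. Every run in (b) is constant on groups, which proves (b). The rationality statement holds because $B$ and $h$ are rational.

**Step 5: all quadratics.** Zero is good. So on the complement of the group-constant arrays, the system is stable, and its transfer matrix is $O(1)$ on $|z|\ge1$, uniformly in $d$. The transfer matrix of $(A,\operatorname{diag}(h))$ is therefore
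$$
T_A(z)=\frac{vu^T}{z-z_0}+\frac{\bar v\bar u^T}{z-\bar z_0}+O(1),\qquad|z|\ge1.
$$
Here $\|v\|=1$, $\|u\|=O(1)$, and $u_jv_j=R_{ii}/d^3$ for each agent $j$ in group $i$.

Given $H$ as in (a), write $H_j=h_jI+\Delta_j$, so that $\|\Delta\|\le2\delta$. If $(A,H)$ is not stable, then $\mathbf x=T_A(z)\Delta\mathbf x$ for some $|z|\ge1$ and $\mathbf x\ne0$. This forces $z$ to be within $O(\delta)$ of $z_0$ or $\bar z_0$. By conjugation we may assume the former. Then
$$
\mathbf x=v\otimes\xi+O(\delta)\|\mathbf x\|,\qquad\xi=\frac1{z-z_0}\sum_ju_j\Delta_jx_j.
$$
Normalize $\|\xi\|=1$ and substitute the first relation into the second. We obtain
$$
\frac z{z_0}=1+\sum_j\frac{u_jv_j}{z_0}\,\xi^*\Delta_j\xi+O(\delta^2).
$$

Each $\xi^*\Delta_j\xi$ is real. By the choice of $h$, its product with $\operatorname{Re}\beta_i^0$ is nonpositive when $j$ lies in group $i$. So (5.5) gives $\operatorname{Re}(z/z_0)\le1+O(\delta^2)$, while $z/z_0=1+O(\delta)$. Hence
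$$
|z|\le(1-\gamma/2)\big(1+O(\delta^2)\big)<1,
$$
a contradiction. This proves (a). ∎

### 5.2. Construction of the objective

We use the extension theorem of Wells [16], in the explicit form of Azagra, Le Gruyer and Mudarra [17].

**Lemma 4** ([16, 17])**.** *Let $\mathcal S$ be a nonempty set of triples $(X,E,\phi)\in\mathbf R^p\times\mathbf R^p\times\mathbf R$, any two of which satisfy*
$$
\phi'-\phi-\tfrac12\langle E+E',X'-X\rangle+\tfrac1{4\delta}\|E-E'\|^2\le\tfrac\delta4\|X-X'\|^2. \tag{5.6}
$$
*Let $\operatorname{conv}\psi$ be the convex envelope of*
$$
\psi(x)=\tfrac\delta2\|x\|^2+\inf_{\mathcal S}\big\{\phi+\langle E,x-X\rangle+\tfrac\delta2\|x-X\|^2\big\}.
$$
*Then $\varphi=\operatorname{conv}\psi-\frac\delta2\|\cdot\|^2$ has a $\delta$-Lipschitz gradient. Moreover, $\varphi(X)=\phi$ and $\nabla\varphi(X)=E$ for every triple in $\mathcal S$.*

Call a set of pairs $(X,E)$ *$\epsilon$-compatible* if any two of them satisfy
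$$
\|E-E'\|\le\epsilon\|X-X'\|,\qquad|\langle E',X\rangle-\langle E,X'\rangle|\le\epsilon\|X-X'\|^2. \tag{5.7}
$$
For a $\delta/4$-compatible set, assign the values $\phi=\frac12\langle E,X\rangle$. The left side of (5.6) is then at most $\frac{9\delta}{64}\|X-X'\|^2$, so Lemma 4 applies.

We now build the wave packets. Put $\eta=C_1\delta^{3/2}$. Multiplying the numerator and denominator of $T$ by a common complex polynomial of degree at most one, write
$$
T=b_*/a_*,\qquad\deg b_*<\deg a_*\le\ell,\qquad b_*(\zeta)=1,\quad b_*'(\zeta)=0.
$$
Then $a_*(\zeta)=Q(\zeta)$ and $a_*'(\zeta)=Q'(\zeta)$.

Fix a $C^3$ piecewise polynomial $\theta$ with rational coefficients and knots, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-\frac23,\frac23]$. Let $M$ be a large multiple of $N$, and set
$$
\Theta(\tau)=\theta(\tau)(1,\tau)\in\mathbf R^2,\qquad y_s=\zeta^s\Theta(s/M).
$$
Define
$$
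\Phi(\tau)=\sum_i(b_*)_i\zeta^i\,\Theta(\tau+i/M),\qquad\Psi(\tau)=\sum_i(a_*)_i\zeta^i\,\Theta(\tau+i/M),
$$
where the subscripts denote coefficients. Thus $(b_*(U)y)_s=\zeta^s\Phi(s/M)$ and $(a_*(U)y)_s=\zeta^s\Psi(s/M)$.

Taylor's theorem gives, in the $C^1$ norm,
$$
\Phi=\Theta+O(M^{-2}),\qquad\Psi=Q(\zeta)\Theta+\frac{\zeta Q'(\zeta)}M\dot\Theta+O(M^{-2}). \tag{5.8}
$$
For large $M$, both functions vanish outside $(-\frac34,\frac34)$. Also $\Phi(0)=(1,0)$ exactly, because $\Theta$ is affine near zero.

Let $\mathcal E\cong\mathbf R^{12k}$ be the direct sum of three copies of $\mathbf C^2\otimes\mathbf R^k$. Write $[Y]_j$ for $Y$ placed in block $j\bmod3$. For $\xi\in K$ and an integer $t=(j+\tau)M$, with $j\in\mathbf Z$ and $0\le\tau<1$, define
$$
\begin{aligned}
X_t(\xi)&=\zeta^t\big([\Phi(\tau)\otimes\xi]_j+[\Phi(\tau-1)\otimes F(\xi)]_{j+1}\big),\\
E_t(\xi)&=\zeta^t\big([\Psi(\tau)\otimes\xi]_j+[\Psi(\tau-1)\otimes F(\xi)]_{j+1}\big).
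\end{aligned}
$$
A packet carrying $\xi$ fades while one carrying $F(\xi)$ grows. Both expressions have period $3M$ in $t$. Let $\mathcal P$ consist of $(0,0)$ and all pairs $(X_t(\xi),E_t(\xi))$.

**Lemma 5.** *There are absolute constants $c,C>0$ such that, for every admissible $F$ and all sufficiently large $M$, the set $\mathcal P$ is $CN^2\eta$-compatible and*
$$
c\|\xi\|\le\|X_t(\xi)\|\le C\|\xi\|,\qquad\|E_t(\xi)\|\le C\eta\|\xi\|. \tag{5.9}
$$

*Proof.* In this proof, $O(\cdot)$ refers to $M\to\infty$ and may depend on $F$ and $T$.

One of $\tau$ and $\tau-1$ lies in $[-\frac12,\frac12]$. Call the corresponding block *leading*. This observation, admissibility and (5.8) give (5.9). They also give (5.7) when one of the pairs is $(0,0)$.

Now compare the pairs indexed by $(t,\xi)$ and $(t',\xi')$, where $\varrho=\|\xi\|\ge\|\xi'\|$. By (5.9), both required inequalities hold whenever $\|X-X'\|\ge c\varrho/N$.

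*Different phases.* Suppose $t\not\equiv t'\pmod N$. Up to errors $O(M^{-2})\varrho$, the points $X$ and $X'$ lie in $\zeta^t\mathbf R^{6k}$ and $\zeta^{t'}\mathbf R^{6k}$. Since $N$ is odd, these real subspaces meet at an angle of at least $\pi/N$. Hence $\|X-X'\|\ge c\varrho/N$.

*Equal phases.* Suppose $t\equiv t'\pmod N$, and drop the common factor $\zeta^t$. By periodicity, assume $D=|t-t'|/M\le\frac32$. Either $D=0$ or $D\ge1/M$. We claim that
$$
\|X-X'\|\ge cD\varrho. \tag{5.10}
$$

The leading block of $X$ is $\Phi(\tau_1)\otimes\xi_1$, with $\|\xi_1\|\ge\varrho/3$. The same block of $X'$ is $\Phi(\tau_1')\otimes\xi_1'$, where $|\tau_1'|\le\frac32$, $|\tau_1-\tau_1'|\ge D$ and $\|\xi_1'\|\le3\varrho$. We allow $\xi_1'=0$. The functional $(s_1,s_2)\mapsto s_2-\tau_1's_1$ annihilates $\Theta(\tau_1')$ and maps $\Theta(\tau_1)$ to $\tau_1-\tau_1'$. Applying it to this block and using (5.8) proves (5.10).

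This settles $D\ge\frac18$, so let $D<\frac18$. If $t$ and $t'$ lie in the same interval $[jM,(j+1)M)$, the two occupied blocks carry $(\xi,F(\xi))$ and $(\xi',F(\xi'))$. Otherwise only one block is occupied, the same at both times. In either case, the arguments of $\Phi$ in corresponding blocks differ by $D$.

The leading block and (5.10) give
$$
\|\xi_1-\xi_1'\|\le C\|X-X'\|+CD\varrho\le C\|X-X'\|.
$$
Since $F$ is bi-Lipschitz, the vectors carried by the other occupied block, if there is one, differ by $O(\|X-X'\|)$. By (5.8), $\Psi-Q(\zeta)\Phi=O(1/M)$ in $C^1$. Therefore
$$
\|E-E'\|\le\big(\eta+O(1/M)\big)\|X-X'\|.
$$

For the second inequality in (5.7), a block carrying $\xi_j$ and $\xi_j'$ contributes
$$
\langle\xi_j,\xi_j'\rangle\big(\langle\Psi(\tau'),\Phi(\tau)\rangle-\langle\Psi(\tau),\Phi(\tau')\rangle\big),\qquad|\tau-\tau'|=D.
$$
The bracket is bilinear in $(\Psi,\Phi)$ and is bounded by $CD\|\Psi\|_{C^1}\|\Phi\|_{C^1}$. Insert (5.8). Since $\Theta$ is real, the term with $Q(\zeta)$ cancels, and only the real part of $\zeta Q'(\zeta)$ contributes to the next term. By Lemma 3(c), the modulus of the bracket is at most
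$$
\big(C\eta+O(1/M)\big)\frac DM\le C\eta D^2.
$$
Now (5.10) completes the proof. ∎

### 5.3. Proof of Theorem 2

Take $\delta$ so small that Lemma 3 applies and $CN^2\eta\le\delta/4$. This is possible because $\eta=C_1\delta^{3/2}$, and the choice does not depend on $F$. Let $o$ be any agent in $O$. Part (i) follows from Lemma 3(a) and Property 1.

*The intended run.* Fix $M$ as in Lemma 5. For an input $\xi$, put $\xi_j=F^j(\xi)$ and
$$
Y_t=\sum_{j\ge0}[y_{t-jM}\otimes\xi_j]_j\quad(t\ge0),\qquad Y_t=0\quad(t<0).
$$
Let $\hat X=b_*(U)Y$ and $\hat E=a_*(U)Y$. These sequences have three regimes.

- For $t<-\ell$, both vanish.
- For $-\ell\le t<0$, they equal $[s_t\otimes\xi]_0$ and $[s_t'\otimes\xi]_0$, where $s_t,s_t'\in\mathbf C^2$ do not depend on $\xi$.
- For $t\ge0$, they equal $X_t(\xi_j)$ and $E_t(\xi_j)$, where $j=\lfloor t/M\rfloor$.

Work in $\mathcal E\times\mathbf R^k=\mathbf R^{13k}$, and put $\mathcal I\xi=(0,\Lambda\xi)$ for a large integer $\Lambda$. We want the run at agent $o$ to be
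$$
x_o^t=(\hat X_{t-t_0},\,\Lambda\omega_t\xi),\qquad e^t=(\hat E_{t-t_0},\,0). \tag{5.11}
$$
Since $a_*(U)\hat X=b_*(U)\hat E$ and $t_0\ge\ell$, these sequences satisfy $x_o^t=\omega_t\mathcal I\xi+(Te)^t$. It remains to find one function $\varphi$ with $\nabla\varphi(x_o^t)=e^t$ for all times and all inputs.

*Interpolation.* Let $W=\{t_0-\ell,\dots,t_0-1\}$, and take $R_1\ge\sup_t|\omega_t|\cdot\sup_K\|\xi\|$. Consider three sets of pairs.

- $\mathcal S_1$ contains $((X,y),(E,0))$ whenever $(X,E)\in\mathcal P$, $\|y\|\le\Lambda R_1$, and the first coordinate of $y$ is at distance at least $\sigma\Lambda$ from $\Lambda\omega_t$ for all $t\in W$.
- $\mathcal S_2$ contains $(([s_{t-t_0}\otimes\xi]_0,\Lambda\omega_t\xi),([s'_{t-t_0}\otimes\xi]_0,0))$ whenever $t\in W$ and $\xi\in K$ has first coordinate $1$.
- $\mathcal S_3$ contains $(x,0)$ whenever $\|x\|\ge R_2$.

By Lemma 3(d), $\mathcal S_1\cup\mathcal S_2$ contains all the pairs (5.11). Since $\omega_{t'}\to0$, we also have $|\omega_t|\ge\sigma$ on $W$, so $\mathcal S_1$ contains $(0,0)$.

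We check that the union of the three sets is $\delta/4$-compatible.

Within $\mathcal S_1$, this follows from Lemma 5, because the added coordinates only increase distances.

A point of $\mathcal S_2$ is at distance at least $\sigma\Lambda$ from the points of $\mathcal S_1$, and from the points of $\mathcal S_2$ with a different $t$. The left sides of (5.7) are bounded independently of $\Lambda$. So these comparisons hold for large $\Lambda$.

For two points of $\mathcal S_2$ with the same $t$, the second left side in (5.7) is zero. The first is at most a constant times $\|\xi-\xi'\|$, while the distance is at least $\sigma\Lambda\|\xi-\xi'\|$. Again a large $\Lambda$ suffices.

Finally, $\mathcal S_1\cup\mathcal S_2$ is bounded, so all comparisons with $\mathcal S_3$ hold for large $R_2$.

Lemma 4 now provides $\varphi$. It has a $\delta$-Lipschitz gradient and compact support, and $\nabla\varphi(0)=0$. Define the $f_i$ as in Lemma 3(b). They belong to $\mathcal F_\delta$, are quadratic outside a ball, and are minimized at $0$.

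*The actual run.* Since $\nabla\varphi$ is bounded, Property 1 shows that every run is bounded. Since $T$ is strictly proper, (5.2) determines $x_o^t$ recursively. So the run from $\mathcal I\xi$ is (5.11).

At time $t_0+jM$, its component in $\mathcal E$ is $[(1,0)\otimes\xi_j]_j$. Let $\mathcal O$ add the three blocks and take the real part of the first component. This gives (5.1).

If $\xi_j\to0$, then $e^t\to0$ by (5.9), and all agents converge to $0$ by Property 1. If $\inf_j\|\xi_j\|>0$, then (5.9) bounds $\|x_o^t\|$ from below for $t\ge t_0$. In that case the components in $\mathcal E$ at consecutive sampling times are orthogonal and bounded away from zero, so the run does not converge. This proves (ii).

For (iii), choose $\sigma$, $R_1$ and $R_2$ rational. The number $\zeta$ is algebraic, and only finitely many values of $t$ enter the definitions of $\mathcal P$ and $\mathcal S_2$. The interpolation set is therefore semialgebraic with algebraic coefficients. By Carathéodory's theorem, the formula in Lemma 4 is a first-order definition of $\varphi$ over the reals. The Tarski–Seidenberg theorem completes the proof. ∎

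## 6. Cycles, Chaos and Undecidability

In this section, the method, $\alpha$, $\delta$ and the network are as in Theorem 2. Thus the method converges on all quadratic problems in $\mathcal F_\delta$.

### 6.1. Attracting cycles

**Corollary 1.** *There are $C^\infty$ functions $f_i\in\mathcal F_\delta$ on $\mathbf R^{13}$ and an open set of starting points from which the run approaches a nonconstant periodic orbit. No limit point of such a run is a consensual minimizer.*

*Proof.* Take $K=\{1\}$ and $F(1)=1$. The points of $\mathcal S_1\cup\mathcal S_2$ then form finitely many disjoint compact sets. On each of them, the prescribed values and gradients are those of one affine function.

Between different sets, and between these sets and $\mathcal S_3$, inequality (5.6) holds with slack at least $\frac{7\delta}{64}\|X-X'\|^2$. We can therefore extend each affine function to a small neighborhood of its set before applying Lemma 4. Then convolve $\varphi$ with a narrow, even, smooth probability density. The result is $C^\infty$, has the same Lipschitz bound on its gradient, and is unchanged near the run and near $0$.

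Changing the starting point by a small $c'$ changes $x_o^t$ by $\omega_tc'$ and leaves every $e^t$ unchanged. The sequence $e^t$ is eventually periodic, so by stability the run approaches a periodic orbit. By Theorem 2(ii), this orbit is nonconstant and avoids the minimizer at agent $o$. ∎

For ExtraPush, this example satisfies Assumptions 1–4 of [1]. In particular, $\bar A+\bar A^T\succ0$, because $A$ is doubly stochastic with positive diagonal. The auxiliary sequence of [1] equals $\mathbf y^{t+1}=\bar A(\mathbf x^t-\mathbf x^{t+1})-\alpha\mathbf g^t$, so it is bounded too. Hence Theorems 2 and 3 of [1] fail at every sufficiently small step size, for nearly perfectly conditioned problems and an open set of common starting points.

### 6.2. Arbitrary dynamics

**Corollary 2.** *Let $G$ be a bi-Lipschitz map of a compact subset of a Euclidean space into itself. There is a problem in $\mathcal F_\delta$, with all runs bounded, such that every orbit of $G$ is a fixed linear image of one agent's iterates at equally spaced times. The starting point of the run is an affine function of the starting point of the orbit.*

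*Proof.* Rescale the compact set into the unit ball, and apply Theorem 2 to $F(1,\xi)=(1,G(\xi))$. ∎

For example, take $G$ to be a hyperbolic automorphism of the two-torus, embedded in $\mathbf R^4$. The sampled iterates then reproduce a mixing system with positive entropy and dense periodic orbits.

### 6.3. Undecidability

**Corollary 3.** *Suppose $\alpha$, $\delta$ and the coefficients of the method are rational. There is one problem on $\mathbf R^{65}$, with semialgebraic $f_i\in\mathcal F_\delta$ having algebraic coefficients, such that every run is bounded and no algorithm decides whether the run from a given rational point converges.*

*Proof.* By Minsky [18], there is a two-counter machine for which halting from the counter values $(j,0)$ is undecidable as a function of $j$. We use a piecewise affine encoding in the manner of [13, 14], and record the history as in [19] to make it injective.

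Label the states by distinct rationals in $[0,1]$. Encode state $q$ with counters $j_1,j_2$ as
$$
(1,\ q,\ 2^{-j_1},\ 2^{-j_2},\ y),\qquad y\in[0,1].
$$
For each nonhalting state $q$, form the four boxes $\{1\}\times\{q\}\times I_1\times I_2\times[0,1]$, where each $I_l$ is $\{1\}$ or $[0,\frac12]$. Number all these boxes $0,\dots,\nu-1$.

On box $l$, the next instruction is determined. Let $F$ keep the first coordinate, update $q$, multiply each counter coordinate by $\frac12$, $1$ or $2$ as required, and replace $y$ by $(y+2l)/(2\nu)$.

For the halting state $q_H$, let $F(\xi)=\xi/2$ on
$$
\{s(1,q_H,u):\ 0\le s\le1,\ u\in[0,1]^3\}.
$$

The domain is a finite union of disjoint compact sets. On each of them $F$ is affine and bi-Lipschitz, and their images are disjoint. Hence $F$ is bi-Lipschitz. The nonhalting boxes and their images have norms in $[1,\sqrt5]$, so $F$ is admissible.

Let $q_0$ be the initial state and put $\xi=(1,q_0,2^{-j},1,0)$. If the machine halts, the orbit of $\xi$ tends to zero. Otherwise its first coordinate stays equal to $1$. By Theorem 2, the run from the rational point $\mathcal I\xi$ converges if and only if the machine halts. ∎

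## 7. Conclusion

For the exact linear methods of Definition 1, a small step size, bounded iterates and convergence on every quadratic in the class do not together imply convergence over directed networks. On a suitable network, such a method can perform arbitrary computations while its condition number is arbitrarily close to one. For ExtraPush on a fixed network, boundedness does imply convergence at small step sizes exactly when the spectrum avoids the curve $\mathcal C$.

Our networks are large and are tuned close to the boundary of linear stability. Our objectives have dimension at least $13$, and we have proved attraction only for cycles. It remains open whether universality occurs for scalar objectives, and whether it occurs for the Huber regression problems used in the experiments of [1].
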